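\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\I}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title[Moment-free concentration of the spectral distribution]
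{Moment-free concentration of the spectral distribution of random matrices with independent blocks of size $o(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60B20, 60E15}
\keywords{random matrix theory, empirical spectral distribution, concentration of measure, heavy tails}

\begin{document}

\begin{abstract}
Let $X_n$ be an $n\times n$ Hermitian random matrix whose entries form independent blocks. Polaczyk proved that its empirical spectral distribution concentrates if the blocks have $o(n^2)$ entries and a Lindeberg-type condition holds. We show that no assumption on the distribution is needed for blocks that can be covered by $o(n)$ rows and columns, in particular for blocks with $o(n)$ entries, and that this threshold is exact. On the remaining blocks a weaker condition than Polaczyk's suffices. Concentration holds for continuous test functions vanishing at infinity, and in the weak topology when the mean spectral measures are tight.

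The proof also gives a non-asymptotic inequality. For a sum of any number of independent Hermitian matrices of rank at most $r$, the Stieltjes transform at a fixed non-real point has variance $O((r/n)^{2/3})$, up to a power of $\log(e^2n/r)$. Applications include heavy tailed matrices with dependent entries and weighted graph Laplacians.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $M_n^{sa}$ be the space of Hermitian $n\times n$ matrices, with the inner product $\tr AB$ and the corresponding norm $\norm{\cdot}_{HS}$. If $X\in M_n^{sa}$ has eigenvalues $\lambda_1,\dots,\lambda_n$, its empirical spectral distribution (ESD) and its Stieltjes transform are
\[
 L^X=\frac1n\sum_{j=1}^n\delta_{\lambda_j},
 \qquad
 m_X(z)=\frac1n\tr(X-z)^{-1}.
\]
We always take $\eta:=\operatorname{Im}z>0$. For random $X$ the mean of $L^X$ is denoted by $\E L^X$. We write $C_0(\R)$ for the continuous functions vanishing at infinity, $\Rightarrow$ for weak convergence, and $\Var\zeta=\E|\zeta-\E\zeta|^2$. The letters $C,c$ stand for positive universal constants.

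There are two standard ways of showing that $L^X$ is close to $\E L^X$. The first, due to Guionnet and Zeitouni \cite{GZ}, treats linear eigenvalue statistics as Lipschitz functions of the entries. Kemp and Zimmermann \cite{KZ} applied it to matrices made of independent blocks with $o(\log n)$ entries, and Polaczyk \cite{Pol} reached blocks with $o(n^2)$ entries. The blocks may have any shape, but the entries must satisfy a condition close to uniform square integrability.

The second way combines the rank inequality with a martingale argument; see \cite{GL}, \cite{EK} and \cite[Lemma~C.2]{BCC}. It needs no moments. However, if $X$ depends on $N$ independent inputs, each of which can change it by a matrix of rank $r$, the resulting bound \cite[Theorem~5]{GL} is useful only when $Nr^2=o(n^2)$. This is enough when the matrix can be exposed one row at a time. It already gives nothing when the entries above the diagonal are tied together in arbitrary pairs.

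We show that for sums of independent matrices, and more generally for functions of bounded degree, the number of inputs is irrelevant: the condition $r=o(n)$ alone makes the Stieltjes transform concentrate. The same argument handles inputs of small Hilbert--Schmidt norm, and so leads to a theorem that contains the main result of \cite{Pol}.

Section~\ref{S:main} states the results and Section~\ref{S:examples} gives applications. Section~\ref{S:aux} collects some elementary tools, and Section~\ref{S:proofs} contains the proofs.

\section{Main results}\label{S:main}

\begin{defn}
Let $\Pi$ be a partition of the set of positions of a matrix. Its elements are called \emph{blocks}. A random matrix $X$ is \emph{$\Pi$-independent} if the vectors $(X_{ij})_{(i,j)\in b}$, $b\in\Pi$, are independent. The \emph{width} $w(b)$ of a block is the least total number of rows and columns whose union contains $b$.
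\end{defn}

Clearly $w(b)\le|b|$, and a matrix supported on $b$ has rank at most $w(b)$. The result that we improve is the following.

\begin{thm}[{\cite[Theorem 2.5]{Pol}}]\label{T:Pol}
Let $X_n\in M_n^{sa}$ be $\Pi_n$-independent, with $d_n:=\max_{b\in\Pi_n}|b|=o(n^2)$. Suppose that for every $\varepsilon>0$
\begin{equation}\label{eq:Lind}
 \lim_{M\to\infty}\limsup_{n\to\infty}
 \p\Big(\frac1{n^2}\sum_{i,j}|(X_n)_{ij}|^2\I{|(X_n)_{ij}|>M}>\varepsilon\Big)=0.
\end{equation}
Then $d(L^{X_n/\sqrt n},\E L^{X_n/\sqrt n})\to_\p0$ for every metric $d$ that metrizes weak convergence.
\end{thm}

Our main theorem asks nothing of the blocks of width $o(n)$, and less than before of the others.

\begin{thm}\label{T:main}
Let $X_n\in M_n^{sa}$ be $\Pi_n$-independent, let $A_n\in M_n^{sa}$ be deterministic, and let $L_n$ be the ESD of $A_n+X_n/\sqrt n$. Fix $0\le r_n=o(n)$ and put $\Pi_n^*=\{b\in\Pi_n:w(b)>r_n\}$. Assume that either
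\begin{equation}\tag{A}\label{eq:A}
 \sum_{b\in\Pi_n^*}\Big(\frac1{n^2}\sum_{(i,j)\in b}\min\big(|(X_n)_{ij}|^2,n\big)\Big)^2\to_\p0
\end{equation}
or
\begin{equation}\tag{B}\label{eq:B}
 \max_{b\in\Pi_n^*}\ \frac1{n^2}\sum_{(i,j)\in b}|(X_n)_{ij}|^2\to_\p0,
\end{equation}
where an empty sum or maximum is zero. Then
\begin{equation}\label{eq:vague}
 \int f\,dL_n-\E\int f\,dL_n\to_\p0\qquad\text{for all }f\in C_0(\R).
\end{equation}
If moreover $(\E L_n)$ is tight, then for every metric $d$ that metrizes weak convergence
\begin{equation}\label{eq:weak}
 d(L_n,\E L_n)\to_\p0 .
\end{equation}
In particular, if $\E L_n\Rightarrow\mu$, then $L_n$ converges to $\mu$ weakly in probability.
\end{thm}

The next observation shows that Theorem~\ref{T:Pol} is a special case. So is the more general Theorem~2.12 of \cite{Pol}, whose hypotheses are recalled in the proof.

\begin{prop}\label{P:contains}
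Take $A_n=0$ and $r_n=0$. The hypotheses of Theorem~\ref{T:Pol} imply \eqref{eq:A} and the tightness of $(\E L_n)$. The hypotheses of \cite[Theorem~2.12]{Pol} imply \eqref{eq:B}.
\end{prop}

The threshold $o(n)$ is exact, and this is true for each dependence pattern separately.

\begin{cor}\label{C:iff}
Let $\Pi_n$ be partitions of $\{1,\dots,n\}^2$ whose blocks are invariant under transposition. The following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\max_{b\in\Pi_n}w(b)=o(n)$;
\item $L_n=L^{X_n/\sqrt n}$ satisfies \eqref{eq:vague} for every sequence of $\Pi_n$-independent matrices $X_n\in M_n^{sa}$.
\end{enumerate}
\end{cor}

Slightly narrower blocks give almost sure convergence.

\begin{cor}\label{C:as}
Let $X_n\in M_n^{sa}$ be $\Pi_n$-independent matrices on one probability space, with $\max_{b\in\Pi_n}w(b)=O(n/\log^4n)$, and let $L_n$ be as in Theorem~\ref{T:main}. Then the convergence in \eqref{eq:vague} is almost sure. If $(\E L_n)$ is tight, so is the convergence in \eqref{eq:weak}.
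\end{cor}

As in \cite{Pol}, hermitization transfers the main theorem to singular values.

\begin{cor}\label{C:sing}
Let $X_n$ be $\Pi_n$-independent matrices of size $n\times n'$, where $n'/n$ converges to a positive finite limit. If \eqref{eq:A} or \eqref{eq:B} holds for some $r_n=o(n)$, then the conclusions of Theorem~\ref{T:main} hold for the ESD $L_n$ of $(X_nX_n^*/n)^{1/2}$.
\end{cor}

These statements come from two non-asymptotic inequalities. For $0<x\le1$ put
\[
 \gamma(x)=x^{2/3}\log^{1/3}(e^2/x),\qquad \omega(x)=x^{2/3}\log^{4/3}(e^2/x),
\]
and let $\omega(0)=0$. The function $\omega$ is continuous and increasing on $[0,1]$. We say that a function on a product space has \emph{degree at most $p$} if it is a sum of measurable functions, each depending on at most $p$ coordinates. Throughout, $p\ge1$ is an integer.

\begin{thm}\label{T:rank}
Let $\xi_1,\dots,\xi_N$ be independent random elements of arbitrary measurable spaces, and let $X=\X(\xi_1,\dots,\xi_N)$, where $\X$ is an $M_n^{sa}$-valued function of degree at most $p$. Suppose that changing one argument always changes $\X$ by a matrix of rank at most $r$, where $1\le r\le n$. Then
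\begin{equation}\label{eq:var}
 \Var m_X(z)\le C\,p^{4/3}\,\eta^{-2}\,\omega(r/n),
\end{equation}
and for all $t>0$
\begin{equation}\label{eq:tail}
 \p\big(|m_X(z)-\E m_X(z)|>t\big)\le4\exp\Big(-\frac{c\,\eta^2t^2}{p^{4/3}\,\gamma(r/n)\log(eN)}\Big).
\end{equation}
\end{thm}

The second inequality lets each summand have a part of small rank and a part of small norm.

\begin{defn}\label{D:kappa}
For $D_1,\dots,D_N\in M_n^{sa}$ let
\[
 \kappa(D_1,\dots,D_N)=\inf\Big\{\max_k(\rho_k+\sigma_k^2)+\sum_k\rho_k\sigma_k^2\Big\},
\]
where the infimum is over pairwise orthogonal $S_1,\dots,S_N\in M_n^{sa}$, and
\[
 \rho_k=\tfrac1n\rank(D_k-S_k),\qquad \sigma_k^2=\tfrac1n\norm{S_k}_{HS}^2 .
\]
\end{defn}

The choice $S_k=0$ shows that $\kappa\le1$. The function $\kappa$ is semialgebraic, hence Borel.

\begin{thm}\label{T:general}
Let $X=A+Y_1+\dots+Y_N$, where $A\in M_n^{sa}$ is deterministic and the $Y_k\in M_n^{sa}$ are independent. If $(Y_k')$ is an independent copy of $(Y_k)$, then
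\[
 \Var m_X(z)\le\frac{C}{\eta^2}\,
 \E\,\omega\Big(\kappa\Big(\frac{Y_1-Y_1'}\eta,\dots,\frac{Y_N-Y_N'}\eta\Big)\Big).
\]
\end{thm}

\begin{rk}
The following examples, in which the $\eps_k$ are independent uniform signs, mark the limits of these statements.
\begin{enumerate}[label=(\alph*)]
\item Tightness cannot be omitted in \eqref{eq:weak}. The ESD of $\diag(4j+\eps_j)_{j\le n}$ stays away from its mean in the bounded Lipschitz metric.
\item The bound \eqref{eq:var} must depend on the degree. For $N=n^2$, the matrix $\diag(\I{\eps_1+\dots+\eps_N\ge j})_{j\le n}$ has $r=2$, and its ESD does not concentrate.
\item The sum $\sum_k\rho_k\sigma_k^2$ cannot be removed from $\kappa$. Let $N=q^2$ and $n=q^N$, index the coordinates by $x\in\{1,\dots,q\}^N$, and let $Q_k$ be the projection on the coordinates with $x_k=1$. For $D_k=I/\sqrt N$ the matrices $S_k=(I-qQ_k)/\sqrt N$ are orthogonal and $\rho_k+\sigma_k^2\le2/q$. Yet the ESD of $\sum\eps_kD_k$ is a point mass whose location is asymptotically standard Gaussian as $q\to\infty$.
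\item A diagonal matrix made of $n/r$ independent signs, each repeated $r$ times, has $\Var m_X(\ii)=r/(4n)$. The best power of $r/n$ in \eqref{eq:var} therefore lies between $2/3$ and $1$. We do not determine it, and we do not claim that the power of the logarithm in Corollary~\ref{C:as} is optimal.
\end{enumerate}
\end{rk}

\section{Consequences and examples}\label{S:examples}

\subsection{Matrices with heavy tailed entries}
Let $x$ be a random variable such that $\p(|x|>t)$ is regularly varying of index $-\alpha$, where $0<\alpha<2$, and choose $a_n$ with $n\p(|x|>a_n)\to1$. Symmetric matrices filled with independent copies of $x$ and divided by $a_n$ have a deterministic limiting ESD \cite{BG}. They do not satisfy \eqref{eq:Lind} in this scaling, and the heavy tailed result in \cite[Proposition~3.3]{Pol} concerns only the Gaussian domain of attraction. Theorem~\ref{T:main} covers every $\alpha\in(0,2)$.

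\begin{prop}\label{P:heavy}
Let $X_n\in M_n^{sa}$ be $\Pi_n$-independent, with $\max_{b\in\Pi_n}w(b)=o(n)$. Suppose that $\p(|(X_n)_{ij}|>t)\le\p(|x|>t)$ for all $n,i,j,t$. Then $d(L^{X_n/a_n},\E L^{X_n/a_n})\to_\p0$ for every metric $d$ that metrizes weak convergence.
\end{prop}

In contrast, circulant-type matrices with such entries, whose blocks have $O(n)$ elements, have a random limiting ESD \cite{BGHS}.

\subsection{Patterned matrices and overlapping blocks}
In a patterned matrix each entry equals one of a family of independent inputs, or its conjugate. If no input is used more than $o(n)$ times, then \eqref{eq:vague} holds for all laws of the inputs and all normalizations.

Theorem~\ref{T:rank} allows the sets of entries governed by different inputs to overlap. Suppose that every entry of $X\in M_n^{sa}$ is a measurable function of at most $p$ independent inputs, and that every input is used by at most $r\le n$ entries. Then \eqref{eq:var} applies. Hence \eqref{eq:vague} holds for $L^X$ when $p$ is fixed and $r=o(n)$, even though $X$ need not split into independent blocks at all.

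\subsection{Sums of low rank matrices}
A sum of independent Hermitian matrices of rank at most $r\le n/2$ satisfies the assumptions of Theorem~\ref{T:rank} with $p=1$ and with $2r$ in place of $r$. One example is the Laplacian
\[
 X=\sum_{i<j}\xi_{ij}(e_i-e_j)(e_i-e_j)^*
\]
of a graph with arbitrary independent real weights. Here $\Var m_X(z)\le C\eta^{-2}n^{-2/3}\log^{4/3}(en)$. Exposing vertices does not work for this matrix, because resampling the edges at one vertex can change the whole diagonal. Other examples are weighted covariance matrices with any number of independent samples, and adjacency matrices of random hypergraphs with independent weighted hyperedges of size $o(n)$.

Since $-\ii\eta\,m_X(\ii\eta)\to L^X(\{0\})$ boundedly as $\eta\to0$, inequality \eqref{eq:var} also controls the rank.

\begin{cor}
Under the assumptions of Theorem~\ref{T:rank}, $\Var\big(\frac1n\rank X\big)\le Cp^{4/3}\omega(r/n)$.
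\end{cor}

\section{Auxiliary lemmas, facts and definitions}\label{S:aux}

The passage from Stieltjes transforms to measures is standard; compare \cite[Proposition~2.8]{Pol}.

\begin{lemma}\label{L:test}
Let $L_n$ be random probability measures on $\R$ with Stieltjes transforms $m_n$. If $m_n(z)-\E m_n(z)\to_\p0$ for every $z$ in the upper half-plane, then \eqref{eq:vague} holds. If \eqref{eq:vague} holds and $(\E L_n)$ is tight, then \eqref{eq:weak} holds. Both statements remain true with almost sure convergence throughout.
\end{lemma}

\begin{proof}
A compactly supported continuous function is a uniform limit of its Poisson integrals, and hence of their Riemann sums. So the functions $\operatorname{Im}(x-z)^{-1}$, with $z$ in a countable dense set, span a dense subspace of $C_0(\R)$. This proves the first claim.

Under tightness, every subsequence has a further subsequence along which $\E L_n\Rightarrow\mu$ for a probability measure $\mu$, and along which \eqref{eq:vague} holds almost surely for a countable dense set of $f$. Along it $L_n\to\mu$ vaguely, hence weakly, almost surely. Thus $d(L_n,\E L_n)\le d(L_n,\mu)+d(\mu,\E L_n)\to0$. For the almost sure version, apply this argument to each outcome in a fixed event of probability one.
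\end{proof}

Let $\Omega=\{-1,1\}^N$ carry the uniform measure, and let $\eps^{(k)}$ be $\eps$ with the $k$th sign reversed. For $F:\Omega\to\C$ put
\[
 \widehat F(I)=\E\, F(\eps)\prod_{k\in I}\eps_k,\qquad W_j(F)=\sum_{|I|=j}|\widehat F(I)|^2,
\]
and write $\widehat F(k)=\widehat F(\{k\})$. By Parseval's identity,
\begin{equation}\label{eq:Parseval}
 \Var F=\sum_{j\ge1}W_j(F),\qquad
 \sum_k\E|F(\eps)-F(\eps^{(k)})|^2=4\sum_{j\ge1}jW_j(F).
\end{equation}
A \emph{restriction} of $F$ is obtained by fixing some of its arguments, possibly none. The next lemma is a form of the level-one inequality \cite{Tal}, and the one after it uses the usual random restrictions; see \cite{OD} for both techniques.

\begin{lemma}\label{L:level1}
If $\phi:\Omega\to\C$ satisfies $|\phi|\le2$ and $0<s\le1/2$, then
\[
 W_1(\phi)^{1/2}\le\sqrt{8\log(1/s)}\;\E|\phi|+4s.
\]
\end{lemma}

\begin{proof}
Choose $h=\sum c_k\eps_k$ with $\sum|c_k|^2=1$ and $\E h\phi=W_1(\phi)^{1/2}$. Hoeffding's inequality for the real and imaginary parts gives $\p(|h|>u)\le4e^{-u^2/4}$. By the Cauchy--Schwarz inequality,
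\[
 |\E h\phi|\le u\,\E|\phi|+2\,\E|h|\I{|h|>u}\le u\,\E|\phi|+4e^{-u^2/8}.
\]
Take $u^2=8\log(1/s)$.
\end{proof}

\begin{lemma}\label{L:restr}
Suppose that $W_1(F')\le\Gamma$ for every restriction $F'$ of $F$. Then:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\sum_{1\le j\le2^q}W_j(F)\le2e(q+1)\Gamma$ for every integer $q\ge0$;
\item if $F$ is real, then $\E e^{\lambda(F-\E F)}\le\exp\big(\frac12\lambda^2\Gamma\log(eN)\big)$ for all $\lambda\in\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Leave each coordinate free with probability $\theta=2^{-l}$, independently, and fix the others uniformly at random. By Parseval's identity in the fixed coordinates, the resulting restriction satisfies
\[
 \Gamma\ge\E W_1(F')=\sum_{j\ge1}j\theta(1-\theta)^{j-1}W_j(F).
\]
For $2^{l-1}<j\le2^l$ the coefficient of $W_j(F)$ is at least $1/(2e)$. Sum over $l=0,\dots,q$.

(ii) Choose $k$ with $\widehat F(k)^2\le\Gamma/N$. Then $\E(F\mid\eps_k)-\E F=\widehat F(k)\eps_k$, and $\cosh(\lambda\widehat F(k))\le e^{\lambda^2\Gamma/(2N)}$. Conditioning on $\eps_k$ and using induction on $N$ gives the bound $\exp\big(\frac12\lambda^2\Gamma\sum_{j\le N}1/j\big)$.
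\end{proof}

Finally, we need two facts about graphs of operators. An operator on a finite-dimensional Hilbert space $\K$ is also understood to act on $\K\oplus\K$, in the same way on both components. For an orthogonal projection $P$ we write $P^\perp=1-P$.

\begin{lemma}\label{L:graph}
Let $B$ be an operator on $\K$. The orthogonal projection on its graph $\{(u,Bu):u\in\K\}$ is
\begin{equation}\label{eq:P}
 P=\begin{pmatrix}(1+B^*B)^{-1}&(1+B^*B)^{-1}B^*\\ B(1+B^*B)^{-1}&B(1+B^*B)^{-1}B^*\end{pmatrix}.
\end{equation}
With $\Theta=\diag(e^{\ii\pi/4},e^{-\ii\pi/4})$ we have
\begin{equation}\label{eq:GP}
 \begin{pmatrix}-\ii&B^*\\ B&-\ii\end{pmatrix}^{-1}=\Theta\big(P-\diag(0,1)\big)\Theta .
\end{equation}
Moreover, $\rank(P^\perp KP)\le\rank[K,B]$ for every operator $K$ on $\K$.
\end{lemma}

\begin{proof}
The projection on the range of an injective map $M$ is $M(M^*M)^{-1}M^*$, which gives \eqref{eq:P}. For \eqref{eq:GP}, put $\mathcal B=\left(\begin{smallmatrix}0&B^*\\B&0\end{smallmatrix}\right)$ and use $(\mathcal B-\ii)^{-1}=(\mathcal B+\ii)(\mathcal B^2+1)^{-1}$ together with $B(1+B^*B)^{-1}B^*=1-(1+BB^*)^{-1}$. The last claim follows from $K(u,Bu)=(Ku,BKu)+(0,[K,B]u)$.
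\end{proof}

\section{Proofs}\label{S:proofs}

\subsection*{Proof of Proposition \ref{P:contains}}
For a block $b$ put
\begin{equation}\label{eq:munu}
 \mu_b=\frac1{n^2}\sum_{(i,j)\in b}\min\big(|(X_n)_{ij}|^2,n\big),\qquad
 \nu_b=\frac1{n^2}\sum_{(i,j)\in b}|(X_n)_{ij}|^2,
\end{equation}
and let $\Delta_n(M)=n^{-2}\sum_{i,j}|(X_n)_{ij}|^2\I{|(X_n)_{ij}|>M}$. For every $M$,
\[
 \max_b\nu_b\le M^2d_n/n^2+\Delta_n(M),\qquad \sum_b\nu_b\le M^2+\Delta_n(M).
\]
Under the hypotheses of Theorem~\ref{T:Pol}, the maximum therefore tends to zero in probability and the sum is bounded in probability. Hence $\sum_b\mu_b^2\le\sum_b\nu_b^2\to_\p0$. That \eqref{eq:Lind} implies the tightness of $(\E L_n)$ is \cite[Proposition~2.7]{Pol}.

The hypotheses of \cite[Theorem~2.12]{Pol} are that, for some $a_n\to\infty$, we have $d_n=O(n^2/a_n^2)$ and $\p(\Delta_n(\varepsilon a_n)>\varepsilon)\to0$ for all $\varepsilon>0$. Taking $M=\varepsilon a_n$ above gives \eqref{eq:B}. \qed

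\subsection*{Smoothing the resolvent on the discrete cube}
Symmetrization will reduce Theorems~\ref{T:rank} and~\ref{T:general} to a function $\X:\Omega\to M_n^{sa}$ of degree at most $p$. We fix such a function in this subsection and the next, and put
\[
 F(\eps)=m_{\X(\eps)}(\ii).
\]
The Efron--Stein inequality is not enough here: already for $n=1$, the second sum in \eqref{eq:Parseval} can be of order $\sqrt N$. We therefore approximate the resolvent by an operator for which the analogous sum is bounded independently of $N$. The approximation comes from a similarity transformation of $\X$, which preserves the ranks of its increments.

Regarding functions on the cube as operators, and rotating them by the group generated by the coordinate flips, is a device of Lust-Piquard; see \cite{BL}. We rotate by an imaginary angle. The dimension count against the filtration by degree in Step~1 below is in the spirit of the proof of the asymptotic Gotsman--Linial conjecture \cite{OAI}. No result of either paper is used.

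Let $\K=\ell^2(\Omega;\C^n)$. For operators on $\K$ or on $\K\oplus\K$ set
\[
 \tau(K)=\frac{\tr K}{n2^N},\qquad \norm K_1=\tau(|K|),\qquad \norm K_2=\tau(K^*K)^{1/2},
\]
and let $\norm K$ be the operator norm. Scalar and matrix valued functions on $\Omega$ act by multiplication. Define
\[
 (Z_ku)(\eps)=\eps_ku(\eps),\qquad (T_ku)(\eps)=u(\eps^{(k)}),\qquad H=\sum_kT_k .
\]
The $Z_k$ and $T_k$ are self-adjoint unitaries. They all commute, except that $T_kZ_k=-Z_kT_k$. The operator $H$ has trace zero and equals $N-2j$ on the subspace $\K_j$ of functions that are homogeneous of degree $j$. This subspace has dimension $n\binom Nj$.

Let $B_0$ be multiplication by $\X$, and for $s\ge0$ let
\[
 B_s=e^{sH/2}B_0e^{-sH/2},\qquad
 G_s=\begin{pmatrix}-\ii&B_s^*\\ B_s&-\ii\end{pmatrix}^{-1}.
\]
Note that $\norm{G_s}\le1$. The block of $B_s$ from $\K_j$ to $\K_l$ is $e^{s(j-l)}$ times that of $B_0$, and it vanishes if $|j-l|>p$.

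\begin{lemma}\label{L:smooth}
For $0<s\le1/2$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\norm{G_s-G_0}_1\le2ps$;
\item $\sum_k\norm{[T_k,G_s]}_2^2\le16p/s$;
\item $\norm{[Z_k,G_s]}_2\le\norm{[T_k,G_s]}_2$ for every $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal V_s$ be the graph of $B_s$ and $P_s$ the orthogonal projection on it. By \eqref{eq:GP}, it suffices to prove the three claims for $P_s$ in place of $G_s$.

We have $\mathcal V_s=e^{sH/2}\mathcal V_0$. Differentiating $P_s^\perp e^{sH/2}P_0=0$ gives $P_s'P_s=\frac12P_s^\perp HP_s$. Since $P_s'=P_s'P_s+P_sP_s'$, we obtain
\begin{equation}\label{eq:flow}
 P_s'=\tfrac12\big(P_s^\perp HP_s+P_sHP_s^\perp\big).
\end{equation}

\emph{Step 1: proof of (i).}
Let $E_j$ be the projection on $\K_0\oplus\dots\oplus\K_j$, with $E_j=0$ for $j<0$. Then $H=-N+2\sum_{j=0}^{N-1}E_j$. As $B_s$ changes the degree by at most $p$,
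\[
 [E_j,B_s]=(E_j-E_{j-p})B_sE_j^\perp-E_j^\perp B_s(E_j-E_{j-p}).
\]
By Lemma~\ref{L:graph}, the rank of $P_s^\perp E_jP_s$ is at most $2\rank(E_j-E_{j-p})$. This operator equals $P_s^\perp(E_j-\frac12)P_s$, so its norm is at most $\frac12$. Hence
\[
 \norm{P_s^\perp HP_s}_1\le2\sum_{j=0}^{N-1}\frac{\rank(E_j-E_{j-p})}{n2^N}\le2p,
\]
because each $\K_l$ is counted at most $p$ times. Integrating \eqref{eq:flow} proves (i).

\emph{Step 2: $\tau(HP_s)\le2p$ for all $s\ge0$.}
Put $\psi(s)=\tau\log(1+B_s^*B_s)$. From $B_s'=\frac12[H,B_s]$ we get
\[
 (B_s^*B_s)'=B_s^*HB_s-\tfrac12\big(HB_s^*B_s+B_s^*B_sH\big).
\]
Using \eqref{eq:P} and $\tau(H)=0$, it follows that
\[
 \psi'(s)=\tau\big(HB_s(1+B_s^*B_s)^{-1}B_s^*\big)-\tau\big(H(1-(1+B_s^*B_s)^{-1})\big)=\tau(HP_s).
\]
By \eqref{eq:flow}, $\psi''(s)=\norm{P_s^\perp HP_s}_2^2\ge0$. On the other hand, with $\X$ fixed, $\norm{B_s}=O(e^{ps})$ as $s\to\infty$, so $\psi(s)\le2ps+O(1)$. A convex function with this growth has derivative at most $2p$ everywhere.

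\emph{Step 3: proof of (ii).}
Fix $k$ and $s$, and write $T,Z,P$ for $T_k,Z_k,P_s$. Since $Z$ commutes with $B_0$, it preserves $\mathcal V_0$. Since $ZHZ=H-2T$,
\[
 Z\mathcal V_s=e^{s(H-2T)/2}Z\mathcal V_0=e^{-sT}\mathcal V_s .
\]
Thus $Q=ZPZ$ is the orthogonal projection on $e^{-sT}\mathcal V_s$. We compute $\tau(TQ)$ in two ways. First, $ZTZ=-T$ gives $\tau(TQ)=-\tau(TP)$.

Next, let $V:\K\to\K\oplus\K$ be an isometry onto $\mathcal V_s$, and put $U=V^*TV$ and $M=e^{-sT}V$. Then $U$ is a self-adjoint contraction with
\[
 \tau(U)=\tau(TP),\qquad \tau(1-U^2)=\norm{P^\perp TP}_2^2 .
\]
As $T^2=1$,
\[
 M^*M=\cosh2s-U\sinh2s,\qquad M^*TM=U\cosh2s-\sinh2s .
\]
With $\theta=\tanh2s$, the formula $Q=M(M^*M)^{-1}M^*$ gives $\tau(TQ)=\tau\big((U-\theta)(1-\theta U)^{-1}\big)$. Therefore
\[
 2\tau(TP)=\tau\Big(U-\frac{U-\theta}{1-\theta U}\Big)
 =\theta\,\tau\Big(\frac{1-U^2}{1-\theta U}\Big)
 \ge\frac\theta{1+\theta}\norm{P^\perp TP}_2^2 .
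\]
For $s\le1/2$ we have $\theta/(1+\theta)=(1-e^{-4s})/2\ge s/2$. Hence
\[
 \norm{[T,P]}_2^2=2\norm{P^\perp TP}_2^2\le\frac8s\,\tau(TP).
\]
Summing over $k$ and using Step~2 proves (ii).

\emph{Step 4: proof of (iii).}
The range of $e^{sT}Q$ is $\mathcal V_s$, so $Q=e^{-sT}Pe^{sT}Q$, and thus $P^\perp Q=-(\sinh s)P^\perp TPe^{sT}Q$. Since $P$ and $Q$ have the same rank,
\[
 \norm{[Z,P]}_2=\norm{P-Q}_2=\sqrt2\,\norm{P^\perp Q}_2\le e^s\sinh s\,\norm{[T,P]}_2 .
\]
Finally, $e^s\sinh s\le(e-1)/2<1$.
\end{proof}

To return to scalar functions, let $J=\frac12\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$. This is a projection on $\K\oplus\K$ that commutes with all $Z_k$ and $T_k$. Define $F_s:\Omega\to\C$ by
\begin{equation}\label{eq:Fs}
 \E\,hF_s=\tau(hJG_s)\qquad\text{for all }h:\Omega\to\C .
\end{equation}
The four blocks of $G_0$ add up to $2(\X+\ii)(1+\X^2)^{-1}=2(\X-\ii)^{-1}$, so $F_0=F$. Replacing $G_s$ by $T_kG_sT_k$ in \eqref{eq:Fs} replaces $F_s(\eps)$ by $F_s(\eps^{(k)})$. Also,
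\[
 \norm{hJ}_1=\E|h|,\qquad \norm{hJ}_2^2=\E|h|^2,\qquad \norm{hJ}=\max|h| .
\]
By duality, Lemma~\ref{L:smooth} and \eqref{eq:Parseval}, we get for $0<s\le1/2$
\begin{equation}\label{eq:Fsprops}
 |F_s|\le1,\qquad \E|F-F_s|\le2ps,\qquad \sum_jjW_j(F_s)\le4p/s .
\end{equation}

\subsection*{Concentration on the discrete cube}
Put $\partial_k\X(\eps)=\frac12\eps_k\big(\X(\eps)-\X(\eps^{(k)})\big)$.

\begin{prop}\label{P:cube}
Let $S_1,\dots,S_N\in M_n^{sa}$ be pairwise orthogonal and let $\sigma_k^2=\norm{S_k}_{HS}^2/n$. Suppose that $\rank(\partial_k\X(\eps)-S_k)\le\rho_kn$ for all $k$ and $\eps$, and that
\[
 \max_k(\rho_k+\sigma_k^2)+\sum_k\rho_k\sigma_k^2\le\kappa
\]
for some $\kappa\in(0,1]$. Then $W_1(F')\le Cp^{4/3}\gamma(\kappa)$ for every restriction $F'$ of $F$, and $\Var F\le Cp^{4/3}\omega(\kappa)$.
\end{prop}

\begin{proof}
Since $|F|\le1$, both claims are trivial if $p^2\kappa>1$. Assume that $p^2\kappa\le1$.

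\emph{Step 1: $W_1(F_s)\le Cp\kappa/s$ for $0<s\le1/2$.}
Write $G=G_s$, $G^{(k)}=T_kGT_k$ and $\beta_k=\norm{G-G^{(k)}}_2$. The operator $\frac12(B_0-T_kB_0T_k)$ differs from $Z_kS_k$ by an operator of rank at most $\rho_kn2^N$. Conjugation by $e^{sH/2}$ preserves rank, fixes $T_k$ and $S_k$, and sends $Z_k$ to $e^{sT_k}Z_k$. So the resolvent identity gives
\begin{equation}\label{eq:res}
 G-G^{(k)}=-2G(R_k+\Lambda_kS_k)G^{(k)},\qquad
 \Lambda_k=\begin{pmatrix}0&Z_ke^{sT_k}\\ e^{sT_k}Z_k&0\end{pmatrix},
\end{equation}
where $\rank R_k\le2\rho_kn2^N$. On $\K\oplus\K$ we have $\norm{S_k}_2=\sqrt2\sigma_k$, and hence $\norm{\Lambda_kS_k}_2\le3\sigma_k$. As $T_kZ_kT_k=-Z_k$,
\begin{equation}\label{eq:split}
 \widehat F_s(k)=\tfrac12\tau\big(Z_kJ(G-G^{(k)})\big)
 =-\tau\big(JZ_kGR_kG^{(k)}\big)-\tau\big(JZ_kG\Lambda_kS_kG^{(k)}\big).
\end{equation}
By the rank bound and \eqref{eq:res}, the first trace on the right has modulus at most
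\[
 \norm{GR_kG^{(k)}}_1\le\sqrt{2\rho_k}\,\norm{GR_kG^{(k)}}_2\le\sqrt{2\rho_k}\,\big(\tfrac12\beta_k+3\sigma_k\big).
\]

In the second trace we make three replacements. We first replace $G^{(k)}$ by $G$, and then $Z_kG$ by $GZ_k$. This gives $\tau(Z_k\Lambda_kS_kK)$, where $K=GJG$. We then replace $K$ by $\frac12(K+Z_kKZ_k)$. By Lemma~\ref{L:smooth}(iii), $\norm{[Z_k,G]}_2\le\beta_k$ and $\norm{K-Z_kKZ_k}_2\le2\beta_k$. By the Cauchy--Schwarz inequality, each replacement therefore changes the trace by at most $3\sigma_k\beta_k$. The final expression is
\[
 \tfrac12\tau\big((Z_k\Lambda_k+\Lambda_kZ_k)S_kK\big)=(\cosh s)\,\tau(S_kK\Sigma),
 \qquad \Sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
The contraction $K\Sigma$ does not depend on $k$, and the $S_k$ are orthogonal. By Bessel's inequality,
\[
 \sum_k|\tau(S_kK\Sigma)|^2\le\max_k\norm{S_k}_2^2\,\norm{K\Sigma}_2^2\le4\kappa .
\]
Inserting these bounds in \eqref{eq:split} and using Lemma~\ref{L:smooth}(ii), we obtain
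\[
 W_1(F_s)\le C\Big(\sum_k(\rho_k+\sigma_k^2)\beta_k^2+\sum_k\rho_k\sigma_k^2+\kappa\Big)\le\frac{Cp\kappa}s .
\]

\emph{Step 2: the first level.}
Apply Lemma~\ref{L:level1} to $F-F_s$. Together with \eqref{eq:Fsprops} and Step~1, it gives
\[
 W_1(F)\le C\big(p^2s^2\log(1/s)+p\kappa/s\big).
\]
Let $\ell=\log(e^2/\kappa)$ and $s=\frac12(\kappa/(p\ell))^{1/3}$. Since $p\le\kappa^{-1/2}$, we have $\log(1/s)\le C\ell$. Thus
\[
 W_1(F)\le\Gamma:=Cp^{4/3}\gamma(\kappa).
\]
Restrictions of $\X$ satisfy the hypotheses with the same $p$ and $\kappa$, so this bound holds for all restrictions of $F$.

\emph{Step 3: the variance.}
Let $q$ be the least integer with $2^q\ge\kappa^{-2}$, so that $q+1\le C\ell$. By Lemma~\ref{L:restr}(i), the levels $1\le j\le2^q$ contribute at most $C\ell\Gamma$ to $\Var F$. For the remaining levels use \eqref{eq:Fsprops} with $s=\kappa/2$:
\[
 \sum_{j>2^q}W_j(F)\le2\,\E|F-F_s|^2+2\sum_{j>2^q}W_j(F_s)\le8ps+\frac{8p}{s2^q}\le20p\kappa .
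\]
Both contributions are at most $Cp^{4/3}\omega(\kappa)$.
\end{proof}

\subsection*{Proofs of Theorems \ref{T:rank} and \ref{T:general}}
Since $\eta\,m_X(z)=m_{(X-\operatorname{Re}z)/\eta}(\ii)$, we may assume that $z=\ii$. In both theorems $X$ is a function of independent inputs $\xi_1,\dots,\xi_N$; in Theorem~\ref{T:general} these are the $Y_k$.

Let $\xi^{+1}$ and $\xi^{-1}$ be independent copies of the sequence of inputs, and let $\eps$ be uniform on $\Omega$ and independent of them. Denote by $\widetilde\X(\eps)$ the matrix built from $(\xi_k^{\eps_k})_{k\le N}$, and put $F(\eps)=m_{\widetilde\X(\eps)}(\ii)$. Then $F(\eps)$ and $F(-\eps)$ are independent copies of $m_X(\ii)$. Writing $\E_\eps$ and $\Var_\eps$ for integration in $\eps$ alone, we get
\begin{equation}\label{eq:symm}
 \Var m_X(\ii)=\tfrac12\E|F(\eps)-F(-\eps)|^2\le2\,\E\Var_\eps F .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{T:general}]
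For fixed $\xi^{+1}=(Y_k)$ and $\xi^{-1}=(Y_k')$, the function $\widetilde\X$ has degree at most one, and $\partial_k\widetilde\X=\frac12(Y_k-Y_k')$. Halving all the matrices does not increase $\kappa$. So Proposition~\ref{P:cube} and the continuity of $\omega$ give
\[
 \Var_\eps F\le C\omega\big(\kappa(Y_1-Y_1',\dots,Y_N-Y_N')\big).
\]
Insert this in \eqref{eq:symm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:rank}]
For fixed $\xi^{\pm1}$, the function $\widetilde\X$ has degree at most $p$ and satisfies the hypotheses of Proposition~\ref{P:cube} with $S_k=0$ and $\rho_k=\kappa=r/n$. Hence \eqref{eq:var} follows from \eqref{eq:symm}.

Let $g$ be the real or the imaginary part of $F$. By Proposition~\ref{P:cube} and Lemma~\ref{L:restr}(ii),
\[
 \E_\eps e^{\lambda(g-\E_\eps g)}\le e^{\lambda^2v/2},\qquad v=Cp^{4/3}\gamma(r/n)\log(eN),
\]
for all real $\lambda$. Jensen's inequality and the Cauchy--Schwarz inequality now give
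\[
 \E e^{\lambda(g-\E g)}\le\E e^{\lambda(g(\eps)-g(-\eps))}
 \le\E\Big[\big(\E_\eps e^{2\lambda(g-\E_\eps g)}\,\E_\eps e^{-2\lambda(g-\E_\eps g)}\big)^{1/2}\Big]\le e^{2\lambda^2v}.
\]
Thus $\p(|g-\E g|>u)\le2e^{-u^2/(8v)}$. Applying this to both parts with $u=t/\sqrt2$ proves \eqref{eq:tail}.
\end{proof}

\subsection*{Proofs of Theorem \ref{T:main} and its corollaries}

\begin{proof}[Proof of Theorem~\ref{T:main}]
If $(i,j)$ and $(j,i)$ lie in different blocks, then $(X_n)_{ij}$ is independent of its own conjugate, and so is almost surely constant. Let $Y_b$ agree with $X_n/\sqrt n$ at the positions $(i,j)\in b$ with $(j,i)\in b$, and vanish elsewhere. The $Y_b$ are independent Hermitian matrices with disjoint supports, and $A_n+X_n/\sqrt n-\sum_bY_b$ is almost surely constant.

Fix $z$ and let $X_n'$ be an independent copy of $X_n$. Primes denote quantities built from $X_n'$, and $\mu_b,\nu_b$ are as in \eqref{eq:munu}. Put $D_b=(Y_b-Y_b')/\eta$ and $\kappa_n=\kappa((D_b)_{b\in\Pi_n})$. We claim that $\kappa_n\to_\p0$.

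We choose each $S_b$ supported on $b$, which makes these matrices orthogonal. For $b\notin\Pi_n^*$ take $S_b=0$, so that $\sigma_b=0$ and $\rho_b\le r_n/n$.

Under \eqref{eq:B}, take $S_b=D_b$ for $b\in\Pi_n^*$. Then $\rho_b=0$ for these blocks, and
\[
 \kappa_n\le\frac{r_n}n+\frac2{\eta^2}\max_{b\in\Pi_n^*}(\nu_b+\nu_b')\to_\p0 .
\]

Under \eqref{eq:A}, for $b\in\Pi_n^*$ let $S_b$ keep the entries of $D_b$ at the positions where both $|(X_n)_{ij}|$ and $|(X_n')_{ij}|$ are at most $\sqrt n$, and vanish elsewhere. This matrix is Hermitian. Each discarded position contributes at least $1/n$ to $\mu_b+\mu_b'$, and the rank of a matrix is at most the number of its non-zero entries. Hence
\[
 \rho_b\le\mu_b+\mu_b',\qquad \sigma_b^2\le2\eta^{-2}(\mu_b+\mu_b').
\]
With $\zeta_n=\sum_{b\in\Pi_n^*}(\mu_b+\mu_b')^2$, it follows that
\[
 \kappa_n\le\frac{r_n}n+(1+2\eta^{-2})\sqrt{\zeta_n}+2\eta^{-2}\zeta_n\to_\p0 .
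\]

Since $\omega$ is bounded and continuous with $\omega(0)=0$, Theorem~\ref{T:general} shows that the variance of the Stieltjes transform of $L_n$ at $z$ tends to zero. Lemma~\ref{L:test} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:iff}]
If (i) holds, apply Theorem~\ref{T:main} with $r_n=\max_bw(b)$, for which $\Pi_n^*$ is empty.

Conversely, let $b$ be a widest block of $\Pi_n$, and regard it as a graph on $\{1,\dots,n\}$, possibly with loops. Choose a maximal family of vertex-disjoint edges and loops. Let $M_n$ be its $0$--$1$ adjacency matrix, and $v_n$ the number of vertices it covers. By maximality, the rows and columns of these vertices cover $b$, so $w(b)\le2v_n$. The matrix $M_n$ has $v_n$ eigenvalues in $\{-1,1\}$, and the others are zero.

Let $X_n=\sqrt n\,\xi M_n$, with $\xi$ uniform on $\{0,1\}$. This matrix is $\Pi_n$-independent. If $f\in C_0(\R)$ satisfies $f(0)=0$ and $f(\pm1)=1$, then $\int f\,dL_n=\xi v_n/n$. So (ii) forces $v_n=o(n)$.
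\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:as}]
Apply \eqref{eq:tail} to the inputs $Y_b$ above, with $p=1$, $N\le n^2$ and $r$ of order $n/\log^4n$. Then
\[
 \gamma(r/n)\log(eN)=O\big((\log n)^{-5/3}(\log\log n)^{1/3}\big)=o(1/\log n).
\]
For fixed $z$ and $t$ the probabilities in \eqref{eq:tail} are therefore summable. The Borel--Cantelli lemma and Lemma~\ref{L:test} give the result.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:sing}]
Put $\tilde n=n+n'$ and
\[
 \widetilde X_n=\sqrt{\tilde n/n}\begin{pmatrix}0&X_n\\ X_n^*&0\end{pmatrix}.
\]
Each $b\in\Pi_n$, joined with its mirror image, is a block of $\widetilde X_n$ of width at most $2w(b)$. Make the remaining positions singletons. With the threshold $2r_n+1$, the matrices $\widetilde X_n$ inherit \eqref{eq:A} or \eqref{eq:B}, because the quantities \eqref{eq:munu} change by bounded factors. The proof of Theorem~\ref{T:main} applies along any sequence of dimensions tending to infinity, so the ESD $\widetilde L_n$ of $\widetilde X_n/\sqrt{\tilde n}$ satisfies \eqref{eq:vague}. Since
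\[
 \tilde n\int f(|x|)\,d\widetilde L_n(x)=2n\int f\,dL_n+(n'-n)f(0),
\]
so does $L_n$. The remaining conclusions follow from Lemma~\ref{L:test}.
\end{proof}

\subsection*{Proof of Proposition \ref{P:heavy}}
Theorem~\ref{T:main} applies to $\sqrt nX_n/a_n$ with $\Pi_n^*$ empty, so only tightness has to be checked. Fix $M>0$, and let $\widehat X_n$ be $X_n$ with the entries of modulus greater than $Ma_n$ replaced by zero. By regular variation and Karamata's theorem,
\begin{align*}
 \frac1n\E\rank(X_n-\widehat X_n)&\le n\p(|x|>Ma_n)\to M^{-\alpha},\\
 \frac1{na_n^2}\E\norm{\widehat X_n}_{HS}^2&\le\frac n{a_n^2}\int_0^{Ma_n}2t\,\p(|x|>t)\,dt\to\frac{2M^{2-\alpha}}{2-\alpha}.
\end{align*}
The distribution functions of the ESDs of $A,B\in M_n^{sa}$ differ by at most $\rank(A-B)/n$ \cite[Theorem~A.43]{BS}. Combining this with Markov's inequality for the ESD of $\widehat X_n/a_n$, we obtain
\[
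 \limsup_{n\to\infty}\E L^{X_n/a_n}\big(\R\setminus[-M,M]\big)\le\Big(2+\frac2{2-\alpha}\Big)M^{-\alpha}.
\]
The right side tends to zero as $M\to\infty$. \qed

\end{document}
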